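# One-Shot Search Beyond Gaussian Priors: The Exact Budget for Beating the Middle Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the optimum has a Gaussian prior, the center of the prior is known to beat exponentially many samples, and shrinking the samples by a factor $\lambda$ is known to help. We quantify both effects for all isotropic log-concave priors, without symmetry or independence of coordinates. First, for every $\lambda\in(0,1]$ there is a sharp break-even budget. Its logarithm $T$ is of order $\lambda^2d$, and we locate the transition within $O(\sqrt T)$. Second, the constants are universal: $T/(\lambda^2d)\to1/8$ as $\lambda\to0$, uniformly in the prior and the dimension. For every growing subexponential budget $n$, the best factor is asymptotically $\sqrt{2\log n/d}$, and it gains $(2+o(1))\log n$ in squared distance. The lower bounds also hold for randomized space-filling designs. We give extensions to anisotropic priors and to well-conditioned convex objectives.

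| Reference | Prior | Search distribution | Result |
|---|---|---|---|
| [1] | Gaussian | the prior | middle point wins for $\log n\le0.0965d$; no converse |
| [2] | Gaussian | Gaussian | order of the best $\lambda$ and of its gain |
| [3] | rotation invariant | rotation invariant | exact formulas, optimal radius |
| [4] | stationary coordinates | i.i.d. or mixing coordinates | exponent up to $o(d)$, for fixed laws |
| **Here** | **isotropic log-concave** | **isotropic log-concave** | **sharp threshold for every $\lambda$; universal constants** |

*Table 1: results on one-shot search in high dimension.*

## 1 Introduction

A one-shot method evaluates $n$ points in parallel and keeps the best. Cauwet et al. [1, Theorem 1] considered standard Gaussian samples and a standard Gaussian optimum $x^*\in\mathbb R^d$. They proved that the origin has a smaller median distance to $x^*$ than the best sample, unless
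$$\log n\ge\left(\tfrac12\log2-\tfrac14-o(1)\right)d\approx0.0966\,d .$$
This motivated Recentering, which multiplies the samples by a factor $\lambda<1$. We ask how many samples are really needed, and how the answer depends on $\lambda$ and on the prior.

**Contributions.** Theorem 1 locates the break-even budget from both sides, for every $\lambda\in(0,1]$ and a class of priors containing all isotropic log-concave ones. In the setting of [1], the threshold is $0.12257\ldots d+O(\sqrt d)$ (Corollary 1 and Section 5). Theorem 2 gives the optimal factor and its gain, with exact constants, for all growing subexponential budgets.

Both theorems rest on Property 1, the main new estimate. It says that the regularized log-Laplace transform of one log-concave law is almost Gaussian at a typical point of another, up to deviations of exponential order $o(d)$.

**Structured vs general priors: earlier work.** For Gaussian laws, Meunier et al. [2] showed that a choice $\lambda^2\asymp\log n/d$ gives the optimal order of gain, $\log n$. Pronzato and Zhigljavsky [3] analyze rotation-invariant laws. In source coding, Gaussian codebooks are known to be insensitive to the shape of the source [5], and the exponent (1) below is classical for stationary sequences [4]. Its Gaussian value is therefore not new.

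For general independent log-concave vectors, the inner product satisfies a central limit theorem [6, 7]. That theorem does not reach probabilities as small as $1/n$ in our range. Nor can we simply average a Chernoff bound over $x^*$: for a Laplace prior and Gaussian samples, the average is infinite.

## 2 Priors and designs

We fix $\kappa\ge1$ and $\gamma\in(0,1)$. Constants $c,C>0$ depend only on these, unless stated otherwise. *Isotropic* means centered with identity covariance. We write $\|A\|_p$ for the Schatten $p$-norm of a matrix.

**Search shape.** The vector $Y$ has a centered log-concave law $Q$. Its covariance $\Sigma$ is invertible, with $\operatorname{tr}\Sigma=d$ and $\Sigma\preceq\kappa I$.

**Prior.** The optimum $x^*\sim P_0$ is centered and independent of $Y$. We assume that $x^*=\Psi(Z)$, where $Z$ is isotropic log-concave in $\mathbb R^d$ and $\Psi$ is $\kappa$-Lipschitz. We also assume
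$$\tau:=\mathbb E\langle x^*,Y\rangle^2\ge d/\kappa,\qquad\text{and set}\qquad d_{\rm eff}=d^2/\tau .$$
Since $\mathbb E\|x^*\|^2\le\kappa^2d$, both $\tau$ and $d_{\rm eff}$ are of order $d$.

The main case is $P_0=Q$, where $d_{\rm eff}=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. Any two isotropic log-concave laws are allowed, with $\kappa=1$ and $d_{\rm eff}=d$.

**Designs.** A *$Q$-design* is a random family $y_1,\dots,y_n$, independent of $x^*$, whose marginal laws have average $Q$. The points may be dependent. For a product law $Q$, examples are Latin hypercubes, jittered samples and randomly shifted low-discrepancy sets, mapped through the quantile functions. *Random search* is the i.i.d. design. The evaluated points are $\lambda y_i$, with $\lambda\in(0,1]$.

**Performance measure.** Put
$$D_x(y)=\|\lambda y-x\|^2-\|x\|^2,\qquad\Delta_n=\min_{i\le n}D_{x^*}(y_i).$$
The middle point wins when $\Delta_n>0$. Define
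$$F_x(\beta)=\log\mathbb E\,e^{-\beta D_x(Y)/2},\qquad F(\beta)=\mathbb EF_{x^*}(\beta),\qquad T=-\inf_{\beta\ge0}F(\beta).\tag{1}$$

**Known tools.** We use the following theorems, in which $C_0,\alpha>0$ are universal.

- **(T1) The Kannan–Lovász–Simonovits inequality** [8]. If $Z$ is log-concave with covariance $A$ and $f$ is locally Lipschitz, then $\operatorname{Var}f(Z)\le C_0\,\mathbb E\langle A\nabla f(Z),\nabla f(Z)\rangle$.
- **(T2) Quadratic forms** [9, Theorem 1.2]. If $Z$ is isotropic log-concave and $M$ is symmetric, then $\operatorname{Var}\langle MZ,Z\rangle\le8\|M\|_2^2$.
- **(T3) Slicing** [10]. A log-concave density on $\mathbb R^j$ with covariance $A$ is bounded by $C_0^j(\det A)^{-1/2}$.
- **(T4) Guan's bound** ([11], in the form of [12, Section 5]). Let $Z$ be isotropic, log-concave and compactly supported in $\mathbb R^d$, and let $W$ be an independent Brownian motion. For $u>0$ put $A_u=\operatorname{Cov}(Z\mid uZ+W_u)$. The expected number of eigenvalues of $A_u$ that are at least $3$ is at most $C_0d\exp(-u^{-\alpha})$.

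We also use three classical facts. Marginals of log-concave functions are log-concave (Prékopa). A probability density equal to $e^{-s\|y\|^2/2}$ times a log-concave function has covariance at most $I/s$ (Brascamp–Lieb). A centered log-concave density $f$ satisfies $f(0)\ge e^{-d}\sup f$ [13].

## 3 Theory: do all log-concave laws look Gaussian?

All proofs are in the supplementary material, after the references.

### 3.1 Tilted laws: stability of the covariance

For $\xi\in\mathbb R^d$ and $s>0$, put
$$h(y)=\langle\xi,y\rangle-\tfrac s2(\|y\|^2-d),\qquad K(\xi,s)=\log\mathbb Ee^{h(Y)} .$$
The function $K$ is convex, and it is nonnegative by Jensen's inequality. The law $Q_{\xi,s}=e^{h-K}Q$ is log-concave, with covariance
$$\Gamma(\xi,s)=\nabla_\xi^2K(\xi,s)\preceq I/s.$$
Let $J=\int h\,dQ_{\xi,s}$ and $R=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$.

**Lemma 1.** *We have $\|\log R\|_2^2\le8J$ and $J\le K(2\xi,2s)$. Moreover, $K(0,s)\le s^2\operatorname{tr}\Sigma^2$.*

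The idea of controlling the covariance along tilts by a thin-shell inequality comes from Eldan and Klartag [14]. Gaussian tilts are used in [15] to derive small-ball bounds.

Lemma 1 controls large eigenvalues only logarithmically, so we need a second estimate. From now on, let
$$p=\frac3{2+\gamma}\in(1,3/2),\qquad\frac1p+\frac1q=1.$$

**Lemma 2.** *For all $\xi$ and $s>0$,*
$$\|\Gamma-\Sigma\|_p^p\le C\left(d^{1-p/2}J^{p/2}+Js^{1/2-p}\right).$$

### 3.2 The log-Laplace transform at the optimum

Write
$$H_x(\beta)=K(\beta\lambda x,\beta\lambda^2)=F_x(\beta)+\beta\lambda^2d/2,\qquad H(\beta)=\mathbb EH_{x^*}(\beta).$$

**Property 1.** *For each $M\ge1$ there is $C_M=C(\kappa,\gamma,M)$ such that, for $\lambda\in(0,1]$, $\beta\in(0,M]$ and $t=\beta\lambda$,*
$$\left|H(\beta)-K(0,\beta\lambda^2)-\tfrac12t^2\tau\right|\le C_M\,t^{2+\gamma}d .$$
*Moreover, $H(\beta)$ and $\operatorname{Var}F_{x^*}(\beta)$ are at most $C_Mt^2d$.*

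The proof represents $x^*$ as a martingale through Eldan's stochastic localization, as in the Gaussian comparison of Eldan and Lehec [16]. Lemma 2 then bounds the error at $\beta$ by a power less than one of $H(2\beta)$, and this recursion closes.

## 4 Theory of reshaping: break-even budget & optimal factor

We first note that Chernoff's bound is nearly exact for convex functions of $Y$. See [17] for a related estimate for half-spaces.

**Lemma 3.** *Let $U$ be a convex function of $Y$ whose law has no atoms. If $I=-\inf_{\beta\ge0}\log\mathbb Ee^{-\beta U}$ is finite, then $\mathbb P(U\le0)\ge\exp(-I-\sqrt I-3)$.*

**Property 2.** *Let $r\in\mathbb R$ and $b,\eta>0$. Put*
$$g(\beta)=F(\beta)+\beta r/2,\qquad I=-\min_{[0,b]}g,\qquad\sigma^2=\sup_{\beta\in[0,b]}\operatorname{Var}F_{x^*}(\beta).$$

*(a) Every $Q$-design satisfies $\mathbb P(\Delta_n\le r)\le\sigma^2/\eta^2+ne^{\eta-I}$.*

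*(b) If $g(0)$ and $g(b)$ are at least $-I+3\eta$, then random search satisfies*
$$\mathbb P(\Delta_n>r)\le4\sigma^2/\eta^2+n^{-1}\exp\left(I+6\eta+\sqrt{I+6\eta}+3\right).$$

**Theorem 1 (break-even budget).** *The following hold for every $d$, every $\lambda\in(0,1]$ and all $P_0,Q$ as in Section 2.*

*(i) We have $c\lambda^2d\le T\le C\lambda^2d$ and*
$$\left|T-\frac{\lambda^2d_{\rm eff}}8\right|\le C\lambda^{2+\gamma}d .$$

*(ii) If $0<w\le T$ and $\log n\le T-w$, every $Q$-design satisfies $\mathbb P(\Delta_n\le cw)\le CT/w^2$.*

*(iii) If $0<w\le T$ and $\log n\ge T+w$, random search satisfies $\mathbb P(\Delta_n>-cw)\le CT/w^2$.*

Thus the winner changes at $\log n=T+O(\sqrt T)$, and dependence between the points cannot bring the change earlier. For the median criterion of [1], we obtain the following.

**Corollary 1.** *Let $\lambda=1$ and $d\ge C$. If $\log n\le T-C\sqrt d$, then for every $Q$-design the median of $\min_i\|y_i-x^*\|$ exceeds that of $\|x^*\|$. If $\log n\ge T+C\sqrt d$, random search satisfies the reverse strict inequality.*

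The order of the threshold does not depend on the objective being quadratic.

**Corollary 2.** *Let $P_0,Q$ be isotropic log-concave. Consider the objective $x\mapsto f(x-x^*)$, where $f$ is $C^2$ and $I\preceq\nabla^2f\preceq\kappa I$. Let the middle point $m$ minimize $\mathbb Ef(m-x^*)$, and evaluate the points $m+\lambda y_i$. Each of the following holds with probability at least $1-C/(\lambda^2d)$:*

- *for any $Q$-design with $\log n\le c\lambda^2d$, the point $m$ beats all samples;*
- *for random search with $\log n\ge C\lambda^2d$, some sample beats $m$.*

We now fix the budget and look for the best factor.

**Theorem 2 (universal recentering).** *Assume $\operatorname{Cov}(x^*)=\Sigma$. Let $d\to\infty$ and $n\to\infty$, with $\log n=o(d)$ and $\kappa$ fixed. The laws $P_0,Q$ and the factor $\lambda\in(0,1]$ may vary with $d$. Put $\delta=\sqrt{2\log n/d_{\rm eff}}$. For each $\varepsilon>0$, with probability tending to one,*
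$$\lambda^2-2\lambda\delta\sqrt{1+2\lambda^2}-\varepsilon\delta(\lambda+\delta)\ \le\ \frac{\Delta_n}d\ \le\ \lambda^2-2\lambda\delta+\varepsilon\delta(\lambda+\delta).\tag{2}$$
*The left inequality holds for every $Q$-design, and the right one for random search.*

*In particular, random search with $\lambda\sim\delta$ gives $\Delta_n=-(1+o(1))\delta^2d$ in probability. No factor and no $Q$-design does asymptotically better. If $\lambda/\delta$ stays away from $1$, a constant fraction of this gain is lost.*

For isotropic laws, the optimal gain $\delta^2d$ equals $2\log n$.

## 5 Examples

### 5.1 When the prior is Gaussian

Take $P_0=Q=\mathcal N(0,I)$ and $\lambda=1$, as in [1]. Then
$$\frac{F(\beta)}d=\frac{\beta^2}{2(1+\beta)}-\frac12\log(1+\beta).$$
The minimum is at $\beta=1/\phi$, where $\phi$ is the golden ratio. Hence
$$T=\tfrac12(\log\phi-\phi^{-3})\,d=0.12257\ldots d .$$
Corollary 1 therefore replaces the necessary budget of about $1.101^d$ in [1] by a necessary and sufficient one of about $1.130^d$.

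### 5.2 When the prior is not Gaussian

**Skewed priors: the error term.** Let $P_0=Q$ have i.i.d. bounded log-concave coordinates, with mean $0$, variance $1$ and third moment $m_3\ne0$. Taylor expansion gives, uniformly for $\beta\le2$,
$$F(\beta)/d=\lambda^2(\beta^2-\beta)/2+m_3^2\beta^3\lambda^3/6+O(\lambda^4).$$
So $T/d=\lambda^2/8-m_3^2\lambda^3/48+O(\lambda^4)$. Theorem 1(i) holds for all $\gamma<1$, and this example rules out any $\gamma>1$.

**The cube: recentering is optimal among all designs.** The isotropic uniform law on a cube satisfies $\mathbb Ee^{\langle z,x^*\rangle}\le e^{\|z\|^2/2}$. By Markov's inequality, any fixed point gains more than $2a$ over the origin with probability at most $e^{-a}$. So $n$ arbitrary points gain more than $2(1+\varepsilon)\log n$ with probability at most $n^{-\varepsilon}$. Theorem 2 attains this bound asymptotically.

**Laplace priors: the assumption on $Q$ matters.** For independent Laplace coordinates of variance $1$, we have $\max_j|x_j^*|\sim(\log d)/\sqrt2$ in probability. The $2d$ points $\pm(\log d)e_j/\sqrt2$ therefore gain $(\frac12+o(1))\log^2d$, far more than $2\log(2d)$. They form a recentered design for the uniform law on $\{\pm\sqrt d\,e_j\}$, which is isotropic but not log-concave.

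## 6 Conclusion

**Theoretical results.** The middle-point phenomenon has a sharp threshold for every isotropic log-concave prior. For small $\lambda$, the threshold and the optimal recentering depend, to first order, only on second moments. We have not determined the constants $c,C$, the endpoint $\gamma=1$, or the exact leading constant for non-quadratic objectives.

**Practical recommendations.** For a log-concave prior without dominant directions, Theorem 2 suggests shrinking the samples towards the mean by
$$\lambda=\frac{\sqrt{2\log n\cdot\operatorname{tr}\Sigma^2}}{\operatorname{tr}\Sigma}.$$
Twice this factor cancels the gain to first order. These recommendations are asymptotic, and we have not tested them experimentally.

## References

1. M.-L. Cauwet, C. Couprie, J. Dehos, P. Luc, J. Rapin, M. Riviere, F. Teytaud, O. Teytaud. Fully parallel hyperparameter search: reshaped space-filling. arXiv:1910.08406.
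2. L. Meunier, C. Doerr, J. Rapin, O. Teytaud. Variance reduction for better sampling in continuous domains. arXiv:2004.11687.
3. L. Pronzato, A. Zhigljavsky. Optimal random quantisers for spherically symmetric distributions. arXiv:2610.11772. See also arXiv:2605.12568.
4. A. Dembo, I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory* 48, 2002.
5. A. Lapidoth. On the role of mismatch in rate distortion theory. *IEEE Trans. Inform. Theory* 43, 1997.
6. H. Jiang, Y. T. Lee, S. Vempala. A generalized central limit conjecture for convex bodies. *Geometric Aspects of Functional Analysis*, 2020.
7. T. Liu. Stein kernels and normal approximation for log-concave bilinear forms. arXiv:2608.27657.
8. P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474. See also Z. Song, X. Zhang, An $O(1)$ bound for the KLS constant, 2026, and K. Balasubramanian, S. Kasiviswanathan, arXiv:2610.07728.
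9. B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
10. B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.
11. Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075.
12. B. Klartag, J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495.
13. M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.* 69, 1997.
14. R. Eldan, B. Klartag. Approximately Gaussian marginals and the hyperplane conjecture. *Contemp. Math.* 545, 2011.
15. S. Brazitikos, E. Milman. Thin-shell implies small-ball deviation via Gaussian tilts. arXiv:2608.20816.
16. R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.
17. S. Brazitikos, G. Chasapis. Sharp estimates for the Cramér transform of log-concave measures and geometric applications. Preprint, 2025.

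## Supplementary material: proofs

### A. Proof of Lemma 1

Let $\ell(\theta)=\log\mathbb Ee^{\theta h(Y)}$ for $\theta\ge0$, and let the subscript $\theta$ refer to the law $e^{\theta h-\ell(\theta)}Q$. We may differentiate under the expectation, since $h$ is bounded above and $Y$ has all moments. We have $\ell(0)=\ell'(0)=0$, $\ell''=\operatorname{Var}_\theta h$ and $\ell'(1)=J$. Consequently
$$\int_0^1\operatorname{Var}_\theta h\,d\theta=J,\qquad\mathrm{KL}(Q_{\xi,s}\|Q)=J-\ell(1)\le J,\tag{3}$$
and $J\le\ell(2)-\ell(1)\le K(2\xi,2s)$.

Let $m_\theta$ and $R_\theta$ be the mean and covariance of $Y'=\Sigma^{-1/2}Y$ under the tilted law. Under that law, $V=R_\theta^{-1/2}(Y'-m_\theta)$ is isotropic log-concave. Also,
$$\frac{d}{d\theta}R_\theta=\operatorname{Cov}_\theta\big((Y'-m_\theta)(Y'-m_\theta)^\top,h\big).$$
For $N(\theta)=\operatorname{tr}(\log R_\theta)^2$, this identity and (T2) give
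$$N'=2\operatorname{Cov}_\theta\big(\langle(\log R_\theta)V,V\rangle,h\big)\le2\sqrt{8N\operatorname{Var}_\theta h}.$$
Since $N(0)=0$, integration and (3) yield
$$\sqrt{N(1)}\le\int_0^1\sqrt{8\operatorname{Var}_\theta h}\,d\theta\le\sqrt{8J}.$$

Now take $\xi=0$, and put $a=d-\int\|y\|^2dQ_{0,s}=2\partial_sK(0,s)$. Then $J=sa/2\ge0$. Since $I-R\preceq-\log R$,
$$a\le\operatorname{tr}\big(\Sigma(I-R)\big)\le\|\Sigma\|_2\|\log R\|_2\le\sqrt{4sa\operatorname{tr}\Sigma^2}.$$
Thus $\partial_sK(0,s)\le2s\operatorname{tr}\Sigma^2$. Integrating from $s=0$ finishes the proof. ∎

### B. Proof of Lemma 2

Let $r_1\ge\dots\ge r_d$ be the eigenvalues of $R$. We claim that, for a universal constant $r_*>1$,
$$r_j\ge r_*\quad\Longrightarrow\quad j\sqrt{r_j}\le CJ.\tag{4}$$

Project $Y'$ onto the span of the first $j$ eigenvectors of $R$. Let $f_0$ and $f_1$ be the densities of this projection under $Q$ and $Q_{\xi,s}$. Both are log-concave. By (3) and data processing, $\mathrm{KL}(f_1\|f_0)\le J$.

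The density $f_0$ is isotropic, so its entropy is at most $\frac j2\log(2\pi e)$, and hence $\sup f_0\ge(2\pi e)^{-j/2}$. By (T3), $\sup f_1\le(C_0/\sqrt{r_j})^j$. Therefore
$$\frac{\sup f_0}{\sup f_1}\ge a^j,\qquad a=\frac{\sqrt{r_j}}{C_0\sqrt{2\pi e}}.$$

Let $\theta\in(0,1)$. Integrate $f_0(\theta y+(1-\theta)z)\ge f_0(y)^\theta f_0(z)^{1-\theta}$ in $y$, and take the supremum in $z$. This gives $\int f_0^\theta\le\theta^{-j}(\sup f_0)^{\theta-1}$. By Jensen's inequality,
$$e^{-\theta J}\le\int f_0^\theta f_1^{1-\theta}\le\theta^{-j}a^{-j(1-\theta)}.$$
Thus $\theta J\ge j(\log(a\theta)-\theta\log a)$. For $a$ large enough, the choice $\theta=e^2/a$ gives $\theta J\ge j$. This proves (4).

Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $\Gamma-\Sigma=\Sigma^{1/2}(R-I)\Sigma^{1/2}$. By Ostrowski's theorem on congruent matrices, $\nu_j=\theta_j(r_j-1)$ with $0<\theta_j\le\kappa$.

If $r_j<r_*$, then $|\nu_j|\le\kappa r_*|\log r_j|$. By Lemma 1 and Hölder's inequality, these indices contribute at most $Cd^{1-p/2}J^{p/2}$ to $\sum_j|\nu_j|^p$.

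If $r_j\ge r_*$, then (4) and $\Gamma\preceq I/s$ give $0\le\nu_j\le\min(1/s,CJ^2/j^2)$. These indices contribute at most
$$\int_0^\infty\min(1/s,CJ^2/v^2)^p\,dv\le CJs^{1/2-p}.\qquad∎$$

### C. Proof of Property 1

Write $t=\beta\lambda$ and $s=\beta\lambda^2$, and put
$$\mathcal E(\beta)=H(\beta)-K(0,s)-t^2\tau/2,\qquad\bar H=H/d.$$

**Step 1: a recursive bound.** We show that, for all $\beta>0$,
$$|\mathcal E(\beta)|\le Ct^2d\left[\bar H(2\beta)^{1/2}+\big(\bar H(2\beta)s^{1/2-p}\big)^{1/p}\right].\tag{5}$$

It suffices to treat compactly supported $Z$. Indeed, condition $Z$ on large balls, restore isotropy by an affine map, and center the image under $\Psi$. The resulting priors converge to $P_0$ in quadratic Wasserstein distance. Both sides of (5) pass to the limit, because
$$0\le K(\xi,s)\le\|\xi\|^2/(2s)+sd/2.\tag{6}$$
The lower bound on $\tau$ is not used in this step.

Let the subscript $u$ denote conditioning on the observations $vZ+W_v$, $v\le u$. The conditional law of $Z$ is its original law reweighted by $\exp(\langle uZ+W_u,z\rangle-u\|z\|^2/2)$. It is log-concave, and its covariance is $A_u\preceq I/u$. Together with (T4), this gives
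$$\mathbb E\operatorname{tr}A_u^{2q}\le Cd\min(1,u^{-2q}).$$

The bounded martingale $a_u=\mathbb E_ux^*$ starts at $0$ and converges to $x^*$. By the filtering equation, $da_u=N_u\,d\widetilde W_u$, where $\widetilde W$ is a Brownian motion and $N_u=\operatorname{Cov}_u(x^*,Z)$. Put $G_u=N_uN_u^\top$. Itô's isometry gives $\int_0^\infty\mathbb EG_u\,du=\operatorname{Cov}(x^*)$.

By (T1), the matrix $S_u=\operatorname{Cov}_u(x^*)$ satisfies
$$S_u\preceq C_0\,\mathbb E_u\big[D\Psi(Z)A_uD\Psi(Z)^\top\big].$$
Hence $\|S_u\|_{2q}\le C\|A_u\|_{2q}$. By Cauchy–Schwarz, $N_u=S_u^{1/2}O_uA_u^{1/2}$ for a contraction $O_u$. Hölder's inequality for Schatten norms then gives $\|G_u\|_q\le\|S_u\|_{2q}\|A_u\|_{2q}\le C\|A_u\|_{2q}^2$. Therefore
$$\int_0^\infty\big(\mathbb E\|G_u\|_q^q\big)^{1/q}du\le Cd^{1/q}.\tag{7}$$

Apply Itô's formula to $K(ta_u,s)$. Since $\tau=\operatorname{tr}(\Sigma\operatorname{Cov}(x^*))$, we obtain
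$$\mathcal E(\beta)=\frac{t^2}2\int_0^\infty\mathbb E\operatorname{tr}\big[G_u(\Gamma(ta_u,s)-\Sigma)\big]\,du.\tag{8}$$
At the point $(ta_u,s)$, Lemma 1 and conditional Jensen give
$$\mathbb EJ\le\mathbb EK(2ta_u,2s)\le H(2\beta).$$
So Lemma 2 and the concavity of $J\mapsto J^{p/2}$ imply
$$\mathbb E\|\Gamma(ta_u,s)-\Sigma\|_p^p\le Cd\left[\bar H(2\beta)^{p/2}+\bar H(2\beta)s^{1/2-p}\right].$$
Hölder's inequality in (8), together with (7), proves (5).

**Step 2: closing the recursion.** Fix $\beta\le M$. Constants may now depend on $M$. We have $t^2/M\le s\le t\le M$, so
$$t^2s^{1/2-p}\le Ct^{3-2p}=Ct^{\gamma p}\le C.\tag{9}$$
Put $b=4^q$ and
$$S=\max\left(1,\ \sup_{m\ge0}\frac{\bar H(2^m\beta)}{b^mt^2}\right).$$
By (6), $\bar H(2^m\beta)\le C2^m\beta$, so $S$ is finite.

Apply (5) at $2^m\beta$, which replaces $(t,s)$ by $(2^mt,2^ms)$. Lemma 1 gives $K(0,2^ms)\le C4^mt^2d$. Using (9), $(2^ms)^{1/2-p}\le s^{1/2-p}$ and $1/2<1/p$, we find
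$$\bar H(2^m\beta)\le C4^mt^2(Sb^{m+1})^{1/p}\le Cb^mt^2S^{1/p},$$
because $4b^{1/p}=b$. Thus $S\le CS^{1/p}$, and $S\le C$ since $p>1$.

In particular, $H(\beta)$ and $H(2\beta)$ are at most $Ct^2d$. Now (5) and (9) give
$$|\mathcal E(\beta)|\le Ct^2d(t+t^\gamma)\le Ct^{2+\gamma}d.$$

**Step 3: the variance.** Since $K\ge0$ and $\nabla_\xi^2K\preceq I/s$,
$$0\le K(\xi-s\nabla_\xi K,s)\le K(\xi,s)-\tfrac s2\|\nabla_\xi K\|^2.$$
It follows that $\|\nabla_xH_x(\beta)\|^2\le2(t^2/s)H_x(\beta)=2\beta H_x(\beta)$. Applying (T1) to $Z$ gives
$$\operatorname{Var}F_{x^*}(\beta)\le C\beta H(\beta)\le Ct^2d.\qquad∎$$

### D. Proofs of Lemma 3 and Property 2

*Lemma 3.* Put $L=-\log\mathbb P(U\le0)$. If $L$ were infinite, then $I$ would be too, by dominated convergence. The case $L=0$ is trivial, so assume $0<L<\infty$.

The function $u\mapsto\mathbb P(U\le u)$ is continuous, and log-concave by Prékopa's theorem. A supporting line to its logarithm at $0$ gives $\mathbb P(U\le u)\le e^{bu-L}$ for all $u$, with some $b>0$. So $U$ stochastically dominates $(L+\log\zeta)/b$, where $\zeta$ is uniform on $(0,1)$. With $\theta=L/(1+L)$,
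$$e^{-I}\le\mathbb Ee^{-\theta bU}\le\frac{e^{-\theta L}}{1-\theta}\le(1+L)e^{1-L}.$$
Since $\log(1+L)\le\sqrt L$, we get $L\le I+1+\sqrt L$. This implies $L\le I+\sqrt I+3$. ∎

*Property 2.* The function $g$ is convex, and continuous on $[0,\infty)$ by (6). Let $\beta_*$ minimize it on $[0,b]$. Put
$$g_x(\beta)=F_x(\beta)+\beta r/2=\log\mathbb Ee^{-\beta(D_x(Y)-r)/2}.$$

(a) By Chebyshev's inequality, $g_{x^*}(\beta_*)\le-I+\eta$ except with probability $\sigma^2/\eta^2$. Given $x^*=x$, the union bound and Markov's inequality give
$$\mathbb P(\Delta_n\le r\mid x^*=x)\le nQ(D_x\le r)\le ne^{g_x(\beta_*)}.$$

(b) Choose $\beta_-<\beta_*<\beta_+$ in $[0,b]$ with $g(\beta_\pm)=-I+3\eta$, and put $\beta_0=(\beta_-+\beta_+)/2$. Except with probability $4\sigma^2/\eta^2$, the value $x=x^*$ satisfies $|g_x-g|\le\eta$ at these four points.

For such $x$, we have $g_x(\beta_*)<g_x(\beta_\pm)$. So the convex function $g_x$ attains its minimum over $[0,\infty)$ in $[\beta_-,\beta_+]$. On this interval,
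$$g_x(\beta)\ge2g_x(\beta_0)-g_x(2\beta_0-\beta)\ge2(-I-\eta)-(-I+4\eta)=-I-6\eta.$$
Apply Lemma 3 to $U=(D_x(Y)-r)/2$ to bound $\pi_x=Q(D_x\le r)$ from below. The conclusion follows from $(1-\pi_x)^n\le1/(n\pi_x)$. ∎

### E. Proofs of Theorem 1 and its corollaries

*Part (i).* By Property 1, there is $C_1\ge1$ such that $F(\beta)\le\lambda^2d(C_1\beta^2-\beta/2)$ for $\beta\le1$. Taking $\beta=1/(4C_1)$ gives $T\ge c\lambda^2d$.

Property 1 with $M=2\kappa$ and Lemma 1 give
$$\left|F(\beta)-\tfrac12\lambda^2(\beta^2\tau-\beta d)\right|\le C\lambda^{2+\gamma}d\qquad(0\le\beta\le2\kappa).\tag{10}$$
The parabola in (10) has minimum $-\lambda^2d_{\rm eff}/8$, attained at $d/(2\tau)\le\kappa/2$. Its value at $2\kappa$ is at least $\lambda^2d$. So there is a constant $\lambda_0\in(0,1)$ such that $F(2\kappa)\ge\lambda^2d/2$ for $\lambda\le\lambda_0$. Since $F$ is convex and $F(0)=0$, its minimum then lies in $[0,2\kappa]$. Thus (10) proves the expansion for $\lambda\le\lambda_0$.

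Now let $\lambda>\lambda_0$, put $\theta=\lambda_0/\lambda$, and let $f_Q$ be the density of $Q$. Then
$$f_Q(\theta y)\ge f_Q(y)^\theta f_Q(0)^{1-\theta}\ge e^{-d}f_Q(y).$$
Hence the density of $\theta Y$ is at most $(e/\lambda_0)^df_Q$. Writing the factor as a superscript, we obtain for $\beta\ge2\kappa$
$$F^{\lambda}(\beta)\ge F^{\lambda_0}(\beta)-d\log\frac e{\lambda_0}\ge\frac{\beta\lambda_0^2d}{4\kappa}-d\log\frac e{\lambda_0}.$$

There is therefore a constant $B\ge2\kappa$ with $F(B)\ge0$ for every $\lambda\in(0,1]$. The minimum of $F$ lies in $[0,B]$, and $H\ge0$ gives $T\le B\lambda^2d/2$. The expansion for $\lambda>\lambda_0$ follows by enlarging $C$.

*Parts (ii) and (iii).* Convexity, $\min_{[0,B]}F=-T$ and $F(B)\ge0$ imply $F(2B)\ge T$. We may assume $w\ge20\sqrt T$, since otherwise the claims are trivial for $C\ge400$. Then $T\ge w\ge400$.

Use Property 2 with $b=2B$ and $\eta=w/24$. Property 1 gives $\sigma^2\le C\lambda^2d\le CT$. Take $r=\pm w/(4B)$, so that $|g-F|\le w/4$ on $[0,2B]$.

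With the plus sign, $I\ge T-w/4$. If $\log n\le T-w$, part (a) gives
$$\mathbb P(\Delta_n\le r)\le CT/w^2+e^{-w/4}.$$

With the minus sign, $T\le I\le T+w/4$. Both $g(0)$ and $g(2B)$ are nonnegative, hence at least $-I+3\eta$. If $\log n\ge T+w$, part (b) gives
$$\mathbb P(\Delta_n>r)\le CT/w^2+e^{-w/2+\sqrt{2T}+3}\le CT/w^2+e^{-w/4}.$$

In both cases $e^{-w/4}\le CT/w^2$. ∎

*Corollary 1.* By (T1), $\operatorname{Var}\|x^*\|^2\le Cd$. So $\|x^*\|^2$ lies, with probability at least $0.9$, in a fixed closed interval of length $C_2\sqrt d$. This interval contains its medians.

Apply Theorem 1 with $w=C_3\sqrt d$, where $C_3$ is so large that $cw>C_2\sqrt d$ and $CT/w^2\le0.1$. For large $d$ we have $w\le T$. With probability at least $0.8$, the quantity $\min_i\|y_i-x^*\|^2=\|x^*\|^2+\Delta_n$ lies strictly above the interval in the first case, and strictly below it in the second. ∎

*Corollary 2.* The vector $V=-\nabla f(m-x^*)$ is centered by the choice of $m$, and it is a $\kappa$-Lipschitz function of $x^*$. Comparing two independent copies and using $\|\nabla f(a)-\nabla f(a')\|\ge\|a-a'\|$ gives $\mathbb E\|V\|^2\ge d$. By Taylor's formula, for every $z$,
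$$\tfrac12\big(\|z-V\|^2-\|V\|^2\big)\le f(m+z-x^*)-f(m-x^*)\le\tfrac\kappa2\big(\|z-V/\kappa\|^2-\|V/\kappa\|^2\big).$$
Both $V$ and $V/\kappa$ satisfy the assumptions on the optimum, with $\kappa^2$ in place of $\kappa$. Apply Theorem 1(ii) to $V$ and Theorem 1(iii) to $V/\kappa$, each with $w$ equal to half the corresponding $T$. ∎

### F. Proof of Theorem 2

Here $\tau=\operatorname{tr}\Sigma^2\in[d,\kappa d]$. Put $k=\log n$, so that $\delta^2d\asymp k$ and $\delta\to0$. Assume $\varepsilon<1/2$. By passing to subsequences, it suffices to treat two cases.

**Case 1: $\lambda/\delta$ is bounded away from zero.** Put $t_0=\sqrt{2k/\tau}\le\delta$. Then $b=2t_0/\lambda$ is bounded. In Property 2 take
$$r=(\lambda^2-2a\lambda\delta)d,\qquad\eta=k^{3/4},$$
with $a>0$ chosen below, and write $\beta=zt_0/\lambda$ for $z\in[0,2]$. Then $g(\beta)=H(\beta)-2azk$. Property 1 and Lemma 1 give $\sigma^2=O(k)$ and, uniformly in $z$,
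$$k(z^2-2az)-o(k)\le g(\beta)\le k\big((1+2\lambda^2)z^2-2az\big)+o(k).$$

First take $a=(1+\varepsilon)\sqrt{1+2\lambda^2}$. Evaluating at $z=a/(1+2\lambda^2)\le2$ gives $I\ge(1+\varepsilon)^2k-o(k)$. By part (a), $\mathbb P(\Delta_n\le r)\to0$.

Next take $a=1-\varepsilon$. Then
$$a^2k/3-o(k)\le I\le a^2k+o(k),\qquad g(0)=0,\qquad g(b)\ge4\varepsilon k-o(k).$$
Part (b) applies for large $d$ and gives $\mathbb P(\Delta_n>r)\to0$. Replacing $\varepsilon$ by $\varepsilon/4$ proves (2).

**Case 2: $\lambda/\delta\to0$.** Now $\lambda^2$ and $\lambda\delta$ are $o(\delta^2)$, so it suffices to bound $\Delta_n$ on each side by $o(k)$.

For random search, $\Delta_n\le D_{x^*}(y_1)$, and
$$\mathbb E|D_{x^*}(y_1)|\le\lambda^2d+2\lambda\sqrt\tau=o(k).$$
For any $Q$-design, take $\beta=4/\varepsilon$. The union bound gives
$$\mathbb P(\Delta_n\le-\varepsilon k\mid x^*)\le ne^{F_{x^*}(\beta)-2k}\le e^{H_{x^*}(\beta)-k}.$$
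By Property 1, the nonnegative variable $H_{x^*}(\beta)$ has mean $O(\lambda^2d)=o(k)$. So this conditional probability tends to zero in probability, which proves (2).

**The optimal factor.** If $\lambda\ge4\delta$, the left side of (2) is at least $-\varepsilon\delta^2$, since $2\sqrt3+\varepsilon<4$. If $\lambda\le4\delta$, both sides of (2) equal
$$(\lambda-\delta)^2-\delta^2+O(\varepsilon\delta^2)+o(\delta^2).$$
Since $\varepsilon$ is arbitrary, the remaining assertions follow. ∎
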